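# How Much Do Extra Seeds Buy? Robust Influence Maximization with Interval Uncertainty and a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a diffusion process are known only up to intervals, one would like a seed set that is nearly optimal for every admissible setting. He and Kempe showed that a small logarithmic factor of extra seeds is not enough to find one efficiently. We study what polynomially many extra seeds can achieve when influence is measured at a deadline.

On $n$ nodes, any $n^\gamma$ seeds give an $n^{1-\gamma}$-approximation. Unless P = NP, this exponent is optimal for every $\gamma\in[0,1)$ in the discrete-time Independent Cascade model with a deadline. It is also optimal for every $\gamma\in[1/2,1)$ in the continuous-time model with exponential delays. Both bounds hold even when some single seed is within a factor 5 of the best single seed in every scenario.

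For discrete-time instances whose interval endpoints are all 0 or 1, with or without a deadline, we give a $6\sqrt n$-approximation that exceeds the budget by a factor of $O(\log n)$. With a deadline, this is essentially optimal: unless P = NP, the best exponent for such instances with $n^\gamma$ seeds, $0<\gamma<1$, is $\min(1/2,1-\gamma)$.

## 1 Introduction

An influence campaign is planned on estimates. The strength of a tie is inferred from a few observed cascades, and a confidence interval is often all that the data support. A planner who distrusts the estimates has an obvious remedy, which is to recruit more seeds. It is natural to ask how much uncertainty this remedy can offset.

### 1.1 Extra Seeds and Interval Uncertainty

He and Kempe [12] made the question precise. Given a set $\Sigma$ of candidate influence functions, the *robust ratio* $\rho(S)$ is the worst-case ratio between the influence of $S$ and that of the best $k$ seeds. For finite $\Sigma$, they showed that about $k\ln|\Sigma|$ seeds are necessary and sufficient for a constant-factor approximation of the best ratio attainable with $k$ seeds.

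Their results leave a wide gap in the Perturbation Interval model, where an adversary picks each edge parameter from its own interval. Even if only endpoints are considered, $\ln|\Sigma|$ is proportional to the number of uncertain edges. Their lower bound says that an $n^{1-\epsilon}$-approximation is NP-hard with $c\epsilon k\ln n$ seeds, for a small constant $c$. It says nothing about larger budgets.

### 1.2 Our Approach and Results

We ask three questions:

1. With polynomially many extra seeds, can an efficient algorithm do better than choosing seeds arbitrarily?
2. Can the logarithm in the lower bound of [12] be increased on the kind of instance used there?
3. Can one efficiently find an approximately worst scenario for a given seed set? This is posed as an open problem in [12].

Fix $0<\gamma<1$, let $k=1$, and allow the algorithm $n^\gamma$ seeds. Assuming P ≠ NP, the best approximation factor achievable in polynomial time has the following exponent. A *binary* instance is one in which every interval is $[0,1]$ or $[1,1]$.

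| Instances | $\gamma<1/2$ | $\gamma\ge 1/2$ |
|---|---|---|
| Discrete time, with a deadline | $1-\gamma$ | $1-\gamma$ |
| Discrete time, with a deadline, binary | $1/2$ | $1-\gamma$ |
| Continuous time, exponential delays | between $1/2$ and $1-\gamma$ | $1-\gamma$ |

Wherever the entry is $1-\gamma$, arbitrary seeds are essentially optimal. The lower bounds are Theorem 1.

The upper bound of $1/2$ is Theorem 3, which needs only $O(k\log n)$ seeds and also holds without a deadline. The discrete-time hard instances of [12] are binary. On that class, their logarithm is therefore of the right order for every $\epsilon<1/2$.

Corollary 2 answers the third question negatively for the three classes in the table, unless NP = RP.

The lower bounds use no PCP machinery. We build a gadget that the adversary can make *slow but passable* exactly when a formula is satisfiable. Such a gadget separates a cascade that starts on time from one that arrives late. We then hide one satisfiable formula among many unsatisfiable ones, so that the algorithm does not know where to start on time.

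### 1.3 Deadlines vs. Unlimited Time

All of our lower bounds use the deadline. It is part of the continuous-time model as defined in [12], and it is a standard addition to the discrete-time model [6]. We prove no new lower bound for the discrete-time model with unlimited time.

## 2 Related Work

Influence Maximization was formulated as a discrete optimization problem by Kempe, Kleinberg and Tardos [14]. Time-limited versions are studied in [6, 7]. The Perturbation Interval model is due to He and Kempe [11].

The closest result to ours is the hardness theorem of [12] described above. To our knowledge, it is the strongest published bicriteria lower bound for the model. We borrow its device of a large layer of nodes behind uncertain edges. Kalimeris, Kaplun and Singer [13] adapt that reduction to the worst-case influence over a finite family, again with a logarithmic seed factor. Bicriteria algorithms for finite families appear in [2, 4, 15].

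Chen et al. [5] give solution-dependent guarantees in the interval model, as well as instances on which *every* set of $k$ seeds has a poor ratio. In our instances a good seed exists but cannot be found. Lowalekar et al. [17] give a constraint-generation heuristic for the regret objective.

Our gadget adapts the reduction of Gabow, Maheshwari and Osterweil [9] for paths avoiding forbidden pairs; here a forbidden pair becomes a shortcut. The argument that discarding one of many formulas suffices to solve SAT comes from work on selective and membership-comparable sets [1, 3, 19, 20]. Our linear program is a spreading-metric relaxation [8], and its threshold rounding resembles that used for directed multicut [10].

## 3 Models and Problem Definition

### 3.1 Influence Diffusion Models

We are given a directed graph on $n$ nodes and a deadline $T$. Each edge independently draws a delay in $[0,\infty]$. A seed set $S$ *reaches* a node if some path from $S$ to that node has total delay at most $T$. The influence $\sigma(S)$ is the expected number of nodes reached, including the seeds. We use two families of delays.

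- **Discrete time (DIC) with a deadline.** Edge $e$ is *live*, with delay 1, with probability $p_e$. Otherwise its delay is infinite. Taking $T=n$ gives the ordinary Independent Cascade model.
- **Continuous time (CIC).** The delay of $e$ is exponential with rate $\lambda_e$. Rate 0 means infinite delay.

In both cases $\sigma$ is monotone and submodular.

### 3.2 Robust Influence Maximization

Each edge has an interval containing its parameter. A *scenario* selects one value from each interval and thereby determines a function $\sigma$. Let $\Sigma$ be the set of these functions.

**Definition 1.** For a budget $k\le n$ and a seed set $S$ of any size,
$$\rho(S)=\inf_{\sigma\in\Sigma}\frac{\sigma(S)}{\max_{|S'|\le k}\sigma(S')},\qquad \rho^*=\max_{|S|\le k}\rho(S).$$
The set $S$ is an *$\alpha$-approximation* if $\rho(S)\ge\rho^*/\alpha$.

Since $\rho^*\le1$ and $\rho(S)\ge|S|/n$, every nonempty $S$ is an $(n/|S|)$-approximation.

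An edge with interval $[1,1]$ is *fixed*. An edge with interval $[0,1]$ is a *switch*; it is *on* at value 1 and *off* at value 0. An instance is *binary* if all its edges are fixed edges or switches. For rates, [12] uses $(0,1]$ in place of $[0,1]$. By continuity, this does not change $\rho$.

## 4 Algorithms and Hardness

Our main result is the following theorem, proved in Appendix A.

**Theorem 1.** *Fix $\gamma\in[0,1)$, and consider one of the following classes with its exponent $a$:*

1. *DIC instances with a deadline, with $a=1-\gamma$;*
2. *binary DIC instances with a deadline, with $a=\min(1/2,1-\gamma)$;*
3. *binary CIC instances, with $a=\min(1/2,1-\gamma)$.*

*Let $0<\epsilon<a$. Unless P = NP, no polynomial-time algorithm finds, on every instance of the class with $k=1$ and $\rho^*\ge1/5$, a set $S$ with*
$$|S|\le n^\gamma\qquad\text{and}\qquad\rho(S)\ge n^{-a+\epsilon}.$$
*Unless NP = RP, no randomized polynomial-time algorithm does so with probability at least $2/3$.*

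The same instances show that the adversary's own problem is hard.

**Corollary 2.** *Let $a=1$ for class 1 and $a=1/2$ for classes 2 and 3, and let $0<\epsilon<a$. Given an instance with $k=1$ and a node $v$, it is NP-hard to distinguish $\rho(\{v\})\le n^{-a+\epsilon}$ from $\rho(\{v\})\ge1/5$. Unless NP = RP, no polynomial-time algorithm finds a scenario in which the ratio of $\{v\}$ is at most $n^{a-\epsilon}\rho(\{v\})$.*

### 4.1 Bicriteria Approximation Algorithm

We now show that the exponent $1/2$ in Part 2 cannot be raised.

Consider a binary DIC instance with edge set $E$, fixed edges $F\subseteq E$, and an integer deadline $1\le T\le n$. For $F\subseteq H\subseteq E$, let $R_H^r(S)$ be the set of nodes within $r$ steps of $S$ in $H$.

The idea is to distinguish two cases. If $k$ seeds can reach $\sqrt n$ nodes using fixed edges alone, then the greedy algorithm already does well. Otherwise, the optimal robust set reaches few nodes along fixed edges. The adversary may turn on every switch that does not leave those nodes, so those few nodes must block every large cascade. We compute a fractional version of this blocking set.

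For node weights $y\ge0$, the *length* of a path is the total weight of its nodes other than the last. Let $d_y(u,v)$ be the least length of a path in $E$ from $u$ to $v$ with at most $T$ edges, or $\infty$ if there is none. For a number $B$, the program LP($B$) minimizes $Q$ over $x,y\ge0$, subject to
$$\sum_u x_u\le k,\qquad \sum_v y_v\le B,\qquad y_v\le\sum_{u:\,v\in R_F^{T-1}(u)}x_u\quad\text{for all }v,$$
$$\sum_v\max\{0,\,1-d_y(u,v)\}\le Q\quad\text{for all }u.\tag{1}$$

Constraint (1) is equivalent to a family of linear constraints, one for each choice of targets $v$ and paths to them. A violated one can be found by computing hop-limited shortest paths. Hence LP($B$) can be solved in polynomial time.

**Algorithm 1: Block and Cover**

1. Choose $k$ nodes $S_1$ greedily for the function $|R_F^T(\cdot)|$. Set $B=2|R_F^T(S_1)|$.
2. Compute an optimal solution $(x,y,Q)$ of LP($B$).
3. Let $Y=\{v: y_v\ge1/8\}$. Use the greedy Set Cover algorithm to find $S_2$ with $Y\subseteq R_F^{T-1}(S_2)$.
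4. Return $S=S_1\cup S_2$.

**Theorem 3.** *On every binary DIC instance, with or without a deadline, Algorithm 1 runs in polynomial time and returns a set $S$ with $|S|\le k(9+8\ln n)$ and*
$$\rho(S)\ \ge\ \sqrt{\rho^*/(30n)}\ \ge\ \rho^*/(6\sqrt n).$$

**Proof.** The vector $8x$ is a fractional cover of $Y$ of size at most $8k$. The greedy cover is at most $1+\ln n$ times as large as any fractional cover [16]. This gives the bound on $|S|$.

Step 1 is a $(1-1/e)$-approximation [18], so any $k$ seeds reach at most $B$ nodes in $F$. Also $k\le B/2$. Since $S$ reaches at least $B/2$ nodes in every scenario,
$$\rho(S)\ge B/(2n).\tag{2}$$

We next show that $Q\le B/\rho^*$. Let $S^*$ attain $\rho^*$, and put $X=R_F^{T-1}(S^*)$. Let $H^*$ consist of $F$ and all switches whose tails lie outside $X$. By induction on $r\le T$, we have $R_{H^*}^r(S^*)=R_F^r(S^*)$. Thus $S^*$ reaches at most $B$ nodes in the scenario $H^*$, and so every single node reaches at most $B/\rho^*$ nodes there.

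Let $x^*,y^*$ be the indicator vectors of $S^*$ and $X$. A term of (1) is nonzero only if $d_{y^*}(u,v)=0$. In that case the path of length 0 lies in $H^*$, so $u$ reaches $v$. Hence $(x^*,y^*,B/\rho^*)$ is feasible.

Now fix any live graph $F\subseteq H\subseteq E$ and any set $S'$ with $|S'|\le k$. Write $A=R_H^T(S)$. Take a breadth-first forest of depth at most $T$, rooted at $S'$ and spanning $R_H^T(S')$. Delete every forest edge that enters a node of $A$. At most $|A|+k$ trees remain.

Every node of $Y$ is within $T-1$ steps of $S$, so all its children were in $A$. Consequently, every node that still has a child has weight less than $1/8$.

Define the *height* of a rooted tree as the greatest length of a path from its root. While some tree has height at least $3/8$, choose a node whose subtree has height at least $3/8$ but none of whose children has this property. Remove that subtree and set it aside. Its height is less than $1/8+3/8=1/2$, and its total weight is at least $3/8$. So at most $8B/3$ subtrees are set aside.

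We have partitioned $R_H^T(S')$ into at most $|A|+k+8B/3$ trees of height at most $1/2$. By (1), applied to the root, each has at most $2Q$ nodes. Since $k\le B/2\le|A|$,
$$|R_H^T(S')|\le 2Q\left(|A|+k+\tfrac83B\right)\le15Q\,|A|.$$
Taking expectations over $H$ gives $\sigma(S')\le15Q\,\sigma(S)$ in every scenario. Therefore $\rho(S)\ge\rho^*/(15B)$. Multiplying this inequality by (2) gives $\rho(S)^2\ge\rho^*/(30n)$. ∎

For binary DIC instances with a deadline, Theorems 1 and 3 exhibit a long plateau. A logarithmic factor of extra seeds brings the approximation factor down to $O(\sqrt n)$, and the exponent then stays at $1/2$ until there are $\sqrt n$ seeds.

The hard instances of Part 1 differ from binary ones only in having some edges with a *known* fractional probability. Those edges are enough to remove the plateau.

## 5 Future Work

Two gaps remain. For exponential delays and $0<\gamma<1/2$, we do not know where the exponent lies between $1/2$ and $1-\gamma$. For the DIC model without a deadline, we do not know whether Theorem 3 extends to arbitrary intervals. Our proof of Part 1 does not rule this out, since it depends on the deadline.

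## A Proof of Theorem 1

All three parts use one construction with different parameters. In Parts 2 and 3 we may assume $\gamma\ge1/2$, because an algorithm using fewer seeds also meets the larger budget. Thus $a=1-\gamma$ throughout.

Each formula below has $N$ variables and $N$ clauses. Each clause has three literal occurrences, with repetitions allowed. We take $N$ sufficiently large, and hidden constants may depend on $\gamma$ and $\epsilon$.

### A.1 The Gadget

The gadget for a formula $\psi$ has an *input* $u_0$, an *output* $c_N$, and the following parts.

- **Variables.** There are nodes $u_0,\dots,u_N$. For each of the two literals $\ell$ of variable $j$, there is a node $v_\ell$ with switches $u_{j-1}\to v_\ell\to u_j$.
- **Detour.** A path of $D$ fixed edges leads from $u_N$ to $c_0$.
- **Clauses.** There are nodes $c_0,\dots,c_N$. For each literal occurrence in clause $j$, there is a node $w$ with switches $c_{j-1}\to w\to c_j$.
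- **Shortcuts.** If $w$ is an occurrence of the literal $\ell$, there is a fixed edge $v_{\bar\ell}\to w$.
- **Leaves.** The input has fixed edges to new leaves, as many as there are other nodes in the gadget.

The gadget has $g=2(7N+1+D)$ nodes. It has $13N$ switches and shortcuts in total.

**Lemma 4.**

*(a) If $\psi$ is satisfiable, the switches can be turned on or off so that exactly one input–output path remains. It consists of $4N$ switches and the detour.*

*(b) If $\psi$ is unsatisfiable, then every input–output path through the detour has a node before the detour and a node after it that are joined by a shortcut.*

*(c) Every input–output path avoiding the detour has at most $4N$ edges.*

**Proof.** For (a), fix a satisfying assignment. Turn on the switches at the nodes $v_\ell$ with $\ell$ true, and at one true occurrence in each clause. Turn off all others. A shortcut from a reachable node ends at a false occurrence, whose outgoing switch is off.

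For (b), the path selects an assignment and one occurrence in each clause. Some selected occurrence $w$ is of a false literal $\ell$. The path then contains both $v_{\bar\ell}$ and $w$.

For (c), such a path uses one shortcut, with at most $2N-1$ edges on either side. ∎

### A.2 The Network

The parameters are as follows, with $\Delta=N^3$.

| | Part 1 | Part 2 | Part 3 |
|---|---|---|---|
| Number of layers $d$ | $\lceil3/\epsilon\rceil$ | $1$ | $1$ |
| Detour edges $D$ | $d(4N+1)+1$ | $4N+2$ | $N^5$ |
| Access path edges | $dD-1$ | $D-1$ | $3\Delta$ |
| Deadline $T$ | $(d+1)D$ | $2D$ | $D+\Delta$ |

The entries for Part 2 are those of Part 1 with $d=1$. In Part 1 we have $d\ge2$. Define
$$K=\lceil12/\epsilon\rceil,\qquad \mu=\lfloor\gamma K\rfloor+2,\qquad \nu=K-1-\mu,\qquad L=g^{\mu}.$$
Let $b$ be the least even integer that is at least $g^{\nu/d}$, and let $G=b^d$. Note that $\nu\ge(1-\gamma)K-3\ge9$ and $G=\Theta(g^\nu)$. In Parts 2 and 3, $\gamma\ge1/2$ gives $\nu<\mu$, and hence $G\le L$.

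Given formulas $\psi_1,\dots,\psi_L$, we build a network with $k=1$. It has a *hub* $s$, a *pool* made of disjoint blocks $Z_1,\dots,Z_G$ of $L$ nodes each, and $L$ disjoint *modules*. Module $j$ consists of the following.

- An *entry* $e_j$, a fixed edge $e_j\to s$, and an *access path* of fixed edges from $s$ to $e_j$. The interior nodes of this path belong to the module.
- $d$ layers, each containing $G$ copies of the gadget for $\psi_j$.
- Switches from the $q$-th output of the last layer to all nodes of $Z_q$, for each $q$.
- If $d=1$: a switch from $e_j$ to every input.
- If $d\ge2$: *weak* edges, with known probability $b/G$. They lead from $e_j$ to every input of every layer, and from every output of layer $h<d$ to every input of layer $h+1$.

Let $V_0$ be the *spine*, consisting of the hub, the entries and the access paths. Then
$$g\le L\le|V_0|=O(Lg),\qquad n=\Theta(LGg)=\Theta(g^K),\qquad n^\gamma=o(L).$$
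The network has size polynomial in $N$, and it is binary when $d=1$.

For Part 3 we use a standard tail bound. A sum of $r$ independent rate-1 exponentials differs from $r$ by more than $\eta r$ with probability at most $2e^{-\eta^2r/4}$, for $0<\eta\le1$. By a union bound, in any one scenario the following holds except with probability $e^{-\Omega(N)}$:

$(\ast)$ *Every rate-1 edge has delay at most $N$. The total delay of every detour and of every access path is within $\Delta/2$ of its number of edges.*

### A.3 A Good Seed Exists

**Lemma 5.** *If $\psi_j$ is unsatisfiable for every $j\ne i$, then $\rho(\{e_i\})\ge1/5$.*

**Proof.** Fix any scenario. It suffices to prove
$$\sigma(\{v\})\le2\sigma(V_0)\ \text{ for all nodes }v,\qquad\quad \sigma(\{e_i\})\ge(\tfrac12-o(1))\,\sigma(V_0).\tag{3}$$

The first inequality is clear for spine and pool nodes. A node in a last-layer gadget reaches at most $g+L\le2|V_0|$ nodes.

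Suppose that $v$ lies in layer $h<d$ of module $j$. Its cascade can leave the gadget only through the weak edges from one output to layer $h+1$. These have the same joint distribution as the weak edges from $e_j$ to layer $h+1$, and both families are independent of all later edges. Hence $\sigma(\{v\})\le g+\sigma(\{e_j\})\le2\sigma(V_0)$.

For the second inequality, note that no edge leads from a gadget or the pool back to the spine. So $V_0$ reaches a node outside the spine exactly when some entry reaches it through that entry's own gadgets.

*Parts 1 and 2.* Fix the live graph. The seed $e_i$ reaches the whole spine within $dD=T-D$ steps. It also reaches everything that $V_0$ reaches through module $i$.

Consider a module $j\ne i$. Shortcuts are always live. By Lemma 4(b) and (c), any live traversal of one of its gadgets can therefore be replaced by a live traversal of at most $4N$ edges. So a pool node with a live path from $e_j$ through module $j$ is within $d(4N+1)+1=D$ steps of $e_j$. Likewise, an input with such a path is within $D-1$ steps.

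It follows that $e_i$ reaches every pool node that $V_0$ reaches. In module $j$, it also reaches all leaves of every gadget that $V_0$ enters. The leaves are half of a gadget, so $e_i$ reaches at least half as many nodes as $V_0$.

*Part 3.* Here the adversary can use intermediate rates to imitate the detour. We show that the imitation is too imprecise to matter.

Put $T'=T-5\Delta$ and $\theta=T'/T\ge1-5/N^2$. For an input or pool node $z$, let $X_{j,z}$ be the least delay of a path from $e_j$ to $z$ that goes directly into a gadget of module $j$. We claim that for $j\ne i$,
$$\Pr[X_{j,z}\le T']\ \ge\ (1-o(1))\Pr[X_{j,z}\le T]-e^{-\Omega(N)}.\tag{4}$$

Let $X'\ge X_{j,z}$ be the least delay when detours are forbidden. Under $(\ast)$, every shortcut is faster than every detour, so Lemma 4(b) gives $X'=X_{j,z}$.

Discard the edges of rate 0. Then $X'$ depends on $M\le13N+2$ independent exponential delays, and scaling all of them by $\theta$ scales $X'$ by $\theta$. Their joint density $f$ satisfies $f(\theta t)\ge f(t)$, whatever the rates are. A change of variables gives
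$$\Pr[X'\le\theta T]=\theta^M\!\int_{X'(t)\le T}f(\theta t)\,dt\ \ge\ \theta^M\Pr[X'\le T].$$
Since $\theta^M=1-O(1/N)$, this proves (4).

Let $\mathcal E$ be the event that $e_i$ reaches the whole spine by time $4\Delta$ and that all edges into leaves have delay at most $\Delta$. It has probability $1-e^{-\Omega(N)}$ and is independent of all the $X_{j,z}$. We compare the two seed sets on each kind of node.

- A spine node is reached by $e_i$ under $\mathcal E$.
- A gadget node of module $i$ is reached by $e_i$ whenever it is reached by $V_0$.
- Consider a gadget of module $j\ne i$, with input $z$. In expectation, $V_0$ reaches at most $g\Pr[X_{j,z}\le T]$ of its nodes. The seed $e_i$ reaches at least $(g/2)\Pr[\mathcal E]\Pr[X_{j,z}\le T']$ of them.
- Consider a pool node $z$. The variables $X_{j,z}$ are independent across $j$. So $V_0$ reaches $z$ with probability $1-\prod_j(1-\pi_j)$, where $\pi_j=\Pr[X_{j,z}\le T]$. The seed $e_i$ reaches it with probability at least $\Pr[\mathcal E]\,(1-\prod_j(1-\pi'_j))$, where $\pi_i'=\pi_i$ and $\pi'_j=\Pr[X_{j,z}\le T']$ for $j\ne i$.

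For $c\in[0,1]$, we have $1-\prod_j(1-c\pi_j)\ge c\,(1-\prod_j(1-\pi_j))$. This follows by retaining each of the independent events with probability $c$. Also, changing one $\pi_j$ by $\xi$ changes the product by at most $\xi$.

Applying (4) and summing over all nodes now gives
$$\sigma(\{e_i\})\ge(\tfrac12-o(1))\,\sigma(V_0)-nL\,e^{-\Omega(N)}.$$
The last term is $o(1)$, which proves (3). ∎

### A.4 Missing a Satisfiable Module Is Costly

**Lemma 6.** *Suppose that $\psi_i$ is satisfiable, that $|S|\le L$, and that $S$ contains no node of module $i$. Then $\rho(S)<n^{-(1-\gamma)+\epsilon}$.*

**Proof.** Set every gadget of module $i$ as in Lemma 4(a). Turn on the switches leaving $e_i$, if any, and the switches from module $i$ to the pool. Turn off all switches of the other modules.

We first show that $\sigma(\{e_i\})=\Omega(GL)$. In Part 2, the seed $e_i$ reaches the entire pool in $4N+D+2=T$ steps. In Part 3, under $(\ast)$, it does so by time $(4N+2)N+D+\Delta/2\le T$.

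In Part 1, regard $e_i$ as the only output of layer 0. Suppose that for some $h<d$, at least $r=(b/2)^h$ outputs of layer $h$ are reached by time $h(4N+D+1)$. Since $rb\le G$, each input of layer $h+1$ is reached one step later, independently, with probability at least
$$1-e^{-rb/G}\ge rb/(2G).$$
A binomial variable with an integer mean is at least its mean with probability at least $1/2$. So with probability at least $1/2$, at least $(b/2)^{h+1}$ outputs of layer $h+1$ are reached by time $(h+1)(4N+D+1)$.

By induction, with probability at least $2^{-d}$, at least $2^{-d}G$ last-layer outputs are reached by time $d(4N+D+1)=T-1$. Thus $\sigma(\{e_i\})\ge4^{-d}GL$.

We next bound $\sigma(S)$. To reach an output of module $i$, the set $S$ must traverse that module's access path and then a whole gadget, including its detour. In Parts 1 and 2, this takes at least $(dD-1)+1+4N+D>T$ steps. In Part 3, under $(\ast)$, it takes time at least $D+2\Delta>T$. The failure of $(\ast)$ adds only $o(1)$ to $\sigma(S)$.

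In the other modules, all edges into outputs and into the pool are off. Therefore the only outputs and pool nodes that $S$ reaches are its own seeds.

A gadget can thus contain a reached node only if it contains a seed, or if its input is activated by an entry or by an output in $S$. If $d=1$, there are at most $|S|+G\le2L$ such gadgets. If $d\ge2$, their expected number is at most $|S|+Ldb+|S|b=O(Lb)$.

Adding the spine and the seeds gives $\sigma(S)=O(Lg)$ for $d=1$, and $\sigma(S)=O(Lgb)$ for $d\ge2$. Hence
$$\rho(S)=O(g^{1-\nu})\quad\text{if }d=1,\qquad\quad\rho(S)=O(g^{1-\nu+\nu/d})\quad\text{if }d\ge2.$$

Recall that $n=\Theta(g^K)$ and $(1-\gamma)K-3\le\nu\le K$. Also $4/K\le\epsilon/3$, and in Part 1, $1/d\le\epsilon/3$. Both bounds are therefore $O(n^{-(1-\gamma)+2\epsilon/3})$. ∎

### A.5 From Seed Sets to Satisfiability

Suppose that an algorithm as in Theorem 1 exists. Given $L$ formulas, run it on the network above. If it exceeds its time bound or returns more than $n^\gamma$ seeds, treat its output as empty. Since $n^\gamma<L$, the output $S$ misses some module $i$.

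Then $\psi_i$ is *not the only satisfiable formula* among the $L$. If it were, Lemma 5 would give $\rho^*\ge1/5$, so the algorithm's guarantee would apply. That guarantee would contradict Lemma 6. Hence we can always discard one of $L$ formulas without losing the last satisfiable one.

Now let $\phi$ be a 3-CNF formula. We maintain a list of partial assignments, starting with the empty one. A partial assignment is represented by $\phi$ together with the corresponding unit clauses. These formulas are padded to a common size $N=O(|\phi|)$ with unused variables and repeated clauses.

For each variable in turn, replace every member of the list by its two extensions. Then, while the list has at least $L$ members, choose $L$ of them and discard one as above.

If $\phi$ is satisfiable, the list always contains a member that extends to a satisfying assignment. At the end, all members are complete assignments, and we test each one. The procedure makes $O(NL)$ calls to the algorithm, so P = NP.

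For a randomized algorithm, run each call $N$ times independently, and discard the formula whose module is met by the fewest outputs. Because $n^\gamma=o(L)$, that module is met by an $o(1)$ fraction of the outputs. The module of a uniquely satisfiable formula is met by at least half of them, except with probability $e^{-\Omega(N)}$. A union bound covers all the discarding steps. The procedure accepts only after finding a satisfying assignment, so NP = RP. ∎

### A.6 Proof of Corollary 2

Use the construction with $\gamma=0$ for class 1, and with $\gamma=1/2$ for classes 2 and 3. Let all $L$ formulas equal $\phi$, and let $v=e_1$.

If $\phi$ is unsatisfiable, Lemma 5 gives $\rho(\{v\})\ge1/5$. If $\phi$ is satisfiable, then $\{v\}$ misses module 2, and Lemma 6 gives $\rho(\{v\})<n^{-a+\epsilon}$. This proves the first claim.

For the second claim, run the construction with $\epsilon/2$ in place of $\epsilon$. In the returned scenario, the ratio of $\{v\}$ is at most $n^{-\epsilon/2}$ if $\phi$ is satisfiable, and at least $1/5$ otherwise. Every single-node influence lies in $[1,n]$, so polynomially many simulations estimate all of them to within a factor of 2 with high probability. This distinguishes the two cases. Hence NP ⊆ BPP, which implies NP = RP. ∎
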